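\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Every Random Field on a Network Has a\\ Markov Field of Optimal Local Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal sufficient statistics for predicting any time series form a Markov
process. In 2003 Shalizi defined analogous statistics on light-cones, for random
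fields on networks, and conjectured that they form a Markov field in space-time.
I show that the conjecture fails at every range, even for a one-dimensional
probabilistic cellular automaton, and then prove a corrected version in full
generality. The correction uses statistics which are sufficient for everything
outside a past light-cone, and keeps track of the overlaps between cones. For
every network and every random field, the resulting states obey a local
recursion, combine into the optimal global predictor, and form a Markov field.
No stationarity, positivity or discreteness is assumed. Each state has boundedly
many components on lattices and bounded-degree trees, which is impossible on
rings. Finally, for almost every probabilistic cellular automaton started from
independent values, Shalizi's own state is exactly the configuration on the
surface of the cone. His conjecture then holds, but the local statistical
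complexity on $\Z^d$ grows like $t^d$.
\end{abstract}

\noindent\textbf{Keywords:} networks, Markov random fields, causal states,
sufficient statistics, recursive filtering, cellular automata

\tableofcontents

\section{Introduction}

The theory of optimal prediction for time series rests on one structural fact.
Whatever the process, the minimal sufficient statistic of its past for its
future, its \emph{causal state}, can be updated one observation at a time, and
the successive states form a Markov process \citep{Knight,CY,SC}. Every time
series thus comes with a canonical Markovian model.

\citet{Shalizi} sought the same thing for random fields evolving on a network.
He defined the \emph{local causal state} of a point as the minimal sufficient
statistic of its past light-cone for its future light-cone. He argued that these
states can be updated recursively and assembled into a global predictor. He also
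conjectured that they make up a Markov random field over space-time, which would
give them an effective interaction potential. The states have since been used to
measure self-organization \citep{SSH}, to forecast \citep{GS} and to find
coherent structures \citep{RC18}, and their Markovian dynamics underlie the
method of \citet{RC20}. As far as I know, the conjecture has remained open.

This paper settles it, and proves the general theorem at which it was aimed. As
stated, the conjecture is false, already for a stationary nearest-neighbor
automaton on the line (Theorem~\ref{thm:counter}). The trouble is that the
future light-cone is too small a target. Information which says nothing about
that cone by itself may matter once it is combined with information from
elsewhere. I show that exactly one choice of target permits recursive updating
for all fields, namely the whole complement of the past cone. Applying it to the
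cone and to its overlaps with nearby cones gives what I call the \emph{complete
local state}.

The main result, Theorem~\ref{thm:markov}, is that \emph{the complete local
states of any random field on any network form a Markov field}, in which a point
interacts only with its parents, its children and its children's other parents.
The same states obey a local recursion and determine the optimal global forecast
(Theorems~\ref{thm:recursion} and~\ref{thm:global}). The field may be
non-stationary, continuous-valued, deterministic or imperfectly observed. On a
network with one node, these statements reduce to the theorem for time series.
As in that theorem, the point is that the Markov property survives when the past
is compressed to minimal sufficient statistics.

One might fear that enlarging the target makes the states much larger. For
almost every probabilistic cellular automaton, however, it does not change the
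state of a cone at all (Theorem~\ref{thm:generic}). For such automata the
original conjecture is true, and the original states can be written down
explicitly.

Several ingredients have precedents. The minimal sufficient statistic of a region
for its complement is the minimal splitting field of \citet{McKean}. The closest
earlier work on light-cones is that of \citet{RC22}, who showed that the original
states need not faithfully generate their own patterns, and proposed changing
the shape of the local future. Lemma~\ref{lem:glue} is a probabilistic
counterpart of the ``diamond'' argument used to distribute a finite automaton
over a network \citep{Zielonka,CMZ}, which also keeps track of overlapping
pasts. I know of no earlier Markov field theorem for the predictive states of an
arbitrary field.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:construction}
constructs the states, and Section~\ref{sec:structure} establishes their
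transition, composition and Markov properties. Section~\ref{sec:original}
returns to the original states. None of the proofs relies on the structural
lemmas of \citet{Shalizi}. I do not treat estimation from data.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{The Network and the Field}

A \emph{network} is a connected, locally finite graph, with distance $\rho$.
Time ranges over $\N=\{0,1,\ldots\}$ or over $\Z$. A \emph{point} is a pair
$p=\pt{v}{t}$ of a node and a time, and a \emph{region} is any set of points.
Fix an integer speed $c\geq1$. The \emph{past cone} of $p$ is the region
\[
C(p)=\{\pt{u}{s} : \rho(u,v)\leq c(t-s)\},
\]
and its \emph{future cone} consists of the points $q\neq p$ with $p\in C(q)$.
The \emph{parents} of $p$, written $\pa(p)$, are the points of $C(p)$ at time
$t-1$, and $p$ is their \emph{child}. Thus
\begin{equation}
C(p)\setminus\{p\}=\bigcup_{q\in\pa(p)}C(q). \label{eq:cone}
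\end{equation}

A \emph{random field} assigns to each point a random variable $X(p)$, with values
in a standard Borel space. The joint distribution is arbitrary. I write $X_A$ for
the configuration on a region $A$, and likewise for other fields. ``$U$ is a
function of $V$'' means that $U$ almost surely equals a measurable function of
$V$. The \emph{original local causal state} $S(p)$ is the conditional
distribution of the configuration on the future cone of $p$, given $X_{C(p)}$.

\subsection{Conditional Independence}

I will use two standard rules, which need no regularity assumptions
\citep{Dawid}:
\begin{align*}
U\indep (V,W)\mid Z\ &\Rightarrow\ U\indep W\mid (V,Z)
 &&\text{(weak union)},\\
U\indep V\mid Z\ \text{ and }\ U\indep W\mid (V,Z)\ &\Rightarrow\
U\indep (V,W)\mid Z &&\text{(contraction)}.
\end{align*}
In particular, any function of $Z$ and one side of an independence may be added
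to the conditioning variables. The following fact also holds without densities
or positivity \citep{LDLL,VP}.

\begin{proposition}\label{prop:dag}
Let $Z_1,\ldots,Z_N$ be a list of random variables. Suppose each entry is
assigned some earlier entries as its \emph{inputs}, and is independent of all
earlier entries given its inputs. Form a graph by joining each entry to its
inputs, and joining any two inputs of the same entry. If $I,J,M$ are disjoint
sets of entries, and every path from $I$ to $J$ meets $M$, then
$Z_I\indep Z_J\mid Z_M$.
\end{proposition}

\subsection{Markov Fields}

The \emph{family} of $p$ is $\{p\}\cup\pa(p)$. Two points are \emph{adjacent} if
they belong to a common family. The \emph{boundary} $\partial\Lambda$ of a region
consists of the points outside $\Lambda$ which are adjacent to a point of
$\Lambda$.

\begin{definition}[Markov Field]
A field $Z$ is a \emph{Markov field} if, for every finite region $\Lambda$,
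$Z_\Lambda$ is independent of $Z_{\Lambda^c}$ given $Z_{\partial\Lambda}$.
\end{definition}

Shalizi's conjecture is that $S$ is a Markov field. His supporting argument
concerns a \emph{one-sided} variant, in which $\Lambda$ lies at a single time $t$
and all points later than $t$ are ignored. I will deal with both.

\section{Construction and Properties of Complete Local States}
\label{sec:construction}

\subsection{The State of a Region}

\begin{definition}[Complete State]
The \emph{complete state} of a region $A$ is the conditional distribution of the
rest of the field, $T_A=\Prob(X_{A^c}\in\cdot\mid X_A)$.
\end{definition}

This is a function of $X_A$, with values in a standard Borel space, and
$T_\emptyset$ is constant. The original state $S(p)$ is a marginal of
$T_{C(p)}$.

\begin{lemma}\label{lem:basic}
(a) $X_A\indep X_{A^c}\mid T_A$. If $R$ is a function of $X_A$ and
$X_A\indep X_{A^c}\mid R$, then $T_A$ is a function of $R$.
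(b) If $A\subseteq B$, then $T_B$ is a function of $T_A$ and $X_{B\setminus A}$.
\end{lemma}

\begin{proof}
For a function $R$ of $X_A$, the independence in (a) says that each probability
$\Prob(X_{A^c}\in F\mid X_A)$ is a function of $R$. Countably many events $F$
determine $T_A$, so this is equivalent to $T_A$ being a function of $R$. For (b),
weak union gives $X_B\indep X_{B^c}\mid(T_A,X_{B\setminus A})$, and (a) applies.
\end{proof}

Part (b) lets us update the state of a cone using only its \emph{fringe}, the
points which have just entered it. \citet[Section 4.1]{Shalizi} asserts this for
the original states. In fact, asking for it forces our definition.

\begin{proposition}[Uniqueness of the Target]\label{prop:target}
For each $p$, let $U(p)\subseteq C(p)^c$ be a region containing the future cone
of $p$, and let $R(p)=\Prob(X_{U(p)}\in\cdot\mid X_{C(p)})$. The following are
equivalent.
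\begin{enumerate}
\item For every field and every point $\pt{v}{t}$, $R(\pt{v}{t+1})$ is a function
of $R(\pt{v}{t})$ and the configuration on
$C(\pt{v}{t+1})\setminus C(\pt{v}{t})$.
\item $U(p)=C(p)^c$ for every $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
The second statement implies the first by Lemma~\ref{lem:basic}(b). Suppose
instead that $p=\pt{v}{t}$ and $w\notin C(p)\cup U(p)$. Choose $p'=\pt{v}{t'}$,
$t'>t$, with $w\in C(p')$, and put $q=\pt{v}{t'+1}$. Let the field consist of
independent fair bits, except that $X(q)=X(p)+X(w)$ modulo 2. The values other
than $X(w)$ are mutually independent, so $R(p)$ is constant. The first statement
would then make $R(p')$ a function of $X_{C(p')\setminus C(p)}$. But $R(p')$
determines $X(q)$, which is independent of that configuration.
\end{proof}

\subsection{Overlapping and Nested Regions}

The states of two regions need not determine the state of their union. For
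instance, suppose some outside bit is the sum of three independent fair bits,
lying in $A\setminus B$, $A\cap B$ and $B\setminus A$. Then $T_A$ gives the sum of
the first two, and $T_B$ the sum of the last two. What is missing is the state of
the overlap, and nothing else is ever missing.

\begin{lemma}[Gluing]\label{lem:glue}
For any regions $A$ and $B$, $T_{A\cup B}$ is a function of
$(T_A,T_B,T_{A\cap B})$.
\end{lemma}

\begin{proof}
Let $U,Y,V,W$ be the configurations on $A\setminus B$, $A\cap B$,
$B\setminus A$ and $(A\cup B)^c$, and let $Z=(T_A,T_B,T_{A\cap B})$. By
Lemma~\ref{lem:basic}(b), $T_A$ is a function of $(T_{A\cap B},U)$, and $T_B$ is a
function of $(T_{A\cap B},V)$.

Start from $(U,Y)\indep(V,W)\mid T_A$. Adding $T_{A\cap B}$, $V$ and then $T_B$ to
the conditioning variables gives
\[
(U,Y)\indep W\mid(Z,V).
\]
Now start from $(V,Y)\indep(U,W)\mid T_B$. Adding $T_{A\cap B}$ and then $T_A$
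gives
\[
V\indep W\mid Z.
\]
By contraction, $(U,Y,V)\indep W\mid Z$. Since $Z$ is a function of
$X_{A\cup B}$, Lemma~\ref{lem:basic}(a) finishes the proof.
\end{proof}

The states of two nested regions screen off the layer between them from both
sides.

\begin{lemma}[Layers]\label{lem:layer}
If $K\subseteq B$, then $X_{B\setminus K}\indep(X_K,X_{B^c})\mid(T_K,T_B)$.
\end{lemma}

\begin{proof}
We have $X_{B\setminus K}\indep X_K\mid T_K$, and $T_B$ is a function of
$(T_K,X_{B\setminus K})$. Hence $X_{B\setminus K}\indep X_K\mid(T_K,T_B)$. From
$X_B\indep X_{B^c}\mid T_B$, weak union gives
$X_{B\setminus K}\indep X_{B^c}\mid(X_K,T_K,T_B)$. Apply contraction.
\end{proof}

\subsection{The State of a Point}

A point should record enough overlaps for its children to glue their cones
together, and enough for them to compute their own overlaps in turn. Call
$\pt{u}{s}$ a \emph{companion} of $p=\pt{v}{t}$ if
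\[
s\geq t\quad\text{and}\quad\rho(u,v)\leq c(s-t+2).
\]
The companions fill out the future cone of $p$, widened by $2c$.

\begin{definition}[Complete Local State]
Let $\I_p$ be the collection of regions $C(p)\cap C(r_1)\cap\cdots\cap C(r_k)$,
where $k\geq0$ and the $r_i$ are companions of $p$. The \emph{complete local
state} at $p$ is $\Sigma(p)=(T_A : A\in\I_p)$.
\end{definition}

The collection $\I_p$ is countable. The state $\Sigma(p)$ is a function of
$X_{C(p)}$, and it determines $S(p)$, so it is a sufficient statistic for the
future cone. The construction involves no choices, and so respects every
symmetry of the network and the field. With one node, $\I_p=\{C(p)\}$, and
$\Sigma$ is the usual causal state process.

Let $\F_p$ consist of the finite unions of members of $\I_p$, including
$\emptyset$. It is closed under unions and intersections.

\begin{lemma}\label{lem:closed}
(a) For every $A\in\F_p$, $T_A$ is a function of $\Sigma(p)$.
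(b) If $q,q'\in\pa(p)$ and $A\in\F_p$, then $A\cap C(q)$ and $C(q')\cap C(q)$
belong to $\F_q$.
\end{lemma}

\begin{proof}
For (a), induct on the number $k$ of terms in the union. The intersection of
$A_1\cup\cdots\cup A_{k-1}$ with $A_k$ is a union of $k-1$ members of $\I_p$, so
Lemma~\ref{lem:glue} applies. For (b), $C(q)\subseteq C(p)$, and the triangle
inequality shows that $q'$ and every companion of $p$ are companions of $q$.
\end{proof}

\begin{proposition}[Number of Components]\label{prop:size}
On $\Z^d$, $|\I_p|\leq(2c+1)^{2d}$ for the Moore neighborhood, and
$|\I_p|\leq(2c+1)^{2^d}$ for the von Neumann neighborhood. On a tree, $|\I_p|$ is
bounded in terms of $c$ and the maximum degree.
\end{proposition}

\begin{proof}
On either lattice, $\rho(u,w)=\max_f f(w-u)$, where $f$ runs over $2d$ or $2^d$
integer linear forms respectively. A member of $\I_p$ therefore has the form
\[
\{\pt{w}{s}: f(w)+cs\leq b_f\text{ for all }f\},
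\]
where $b_f$ is the least value of $f(u)+cs$ over the apexes $\pt{u}{s}$ of the
cones being intersected. By the definition of a companion, $b_f$ is an integer
between $f(v)+ct-2c$ and $f(v)+ct$.

On a tree, take a companion $\pt{u}{s}$ with $s>t$. Let $u'$ be the node $c$ steps
from $u$ towards $v$, or $v$ itself if $\rho(u,v)\leq c$. Then $\pt{u'}{s-1}$ is a
companion, and its cone lies inside $C(\pt{u}{s})$. For each node $w$, either
$\rho(w,u')\leq\rho(w,v)$ or $\rho(w,u')=\rho(w,u)-c$. So the two cones have the
same intersection with $C(p)$. Only the companions at time $t$ are therefore
needed, and they lie within distance $2c$ of $v$.
\end{proof}

For example, take fair bits on the line, with $c=1$, conditioned to have even sum
over some finite region, however widely scattered. Each $T_A$ records at most one
partial sum, so $\Sigma(p)$ has at most nine bits.

\section{Structure of the Field of States $\Sigma(p)$}
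\label{sec:structure}

All the positive results of this section use one decomposition. Let
$D\subseteq B$ be members of $\F_p$, and list the parents of $p$ as
$q_1,\ldots,q_n$. Put $K_0=D$ and
\begin{equation}
B_j=B\cap C(q_j),\qquad D_j=K_{j-1}\cap B_j,\qquad K_j=K_{j-1}\cup B_j.
\label{eq:chain}
\end{equation}
By Lemma~\ref{lem:closed}(b), $B_j\in\F_{q_j}$. Also $D_j\in\F_{q_j}$, because
\[
D_j=\big(D\cap C(q_j)\big)\cup\bigcup_{i<j}\big(B_j\cap C(q_i)\cap C(q_j)\big).
\]
By Equation~\ref{eq:cone}, $K_n=D\cup(B\setminus\{p\})$. By
Lemma~\ref{lem:glue},
\begin{equation}
T_{K_j}\text{ is a function of }T_D\text{ and }(T_{B_i},T_{D_i})_{i\leq j}.
\label{eq:chainstate}
\end{equation}

\subsection{Transition Properties}

\begin{theorem}[Local Recursion]\label{thm:recursion}
$\Sigma(p)$ is a function of $\Sigma_{\pa(p)}$ and the single value $X(p)$. More
precisely, for $B\in\F_p$, the state $T_B$ is a function of the states $T_A$ with
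$A\subseteq B$ and $A\in\bigcup_{q\in\pa(p)}\F_q$, together with $X(p)$ if
$p\in B$.
\end{theorem}

\begin{proof}
Take $D=\emptyset$, so that $K_n=B\setminus\{p\}$. Use
Equation~\ref{eq:chainstate}, and then Lemma~\ref{lem:basic}(b) if $p\in B$. The
first assertion follows from the second by Lemma~\ref{lem:closed}(a).
\end{proof}

So the filter never has to read a fringe, which may be infinite. Each node needs
only its own new observation and the previous states within distance $c$.

\subsection{Composition of Global Predictors}

Let $P_t$ be the set of all points at or before time $t$. Then $T_{P_t}$ is the
\emph{global causal state}, that of the whole network viewed as one time series.

\begin{theorem}[Global Prediction]\label{thm:global}
The global causal state at time $t$ is a function of the complete local states
at time $t$.
\end{theorem}

\begin{proof}
I claim that, for $p$ at time $t$ or later and $B\in\F_p$, the state
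$T_{B\cap P_t}$ is a function of the complete local states at time $t$. For $p$
at time $t$ this is Lemma~\ref{lem:closed}(a). For later $p$, take $D=\emptyset$
and intersect every set in Equation~\ref{eq:chain} with $P_t$. Gluing makes
$T_{B\cap P_t}$ a function of the states of the regions $B_j\cap P_t$ and
$D_j\cap P_t$, and the claim follows by induction on the time of $p$.

Fix a node $v$. The regions $L_s=C(\pt{v}{s})\cap P_t$ increase to $P_t$ as
$s\to\infty$. For any event $F$ concerning times after $t$, the probability
$\Prob(F\mid X_{L_s})$ is a function of $T_{L_s}$. It tends to
$\Prob(F\mid X_{P_t})$, by martingale convergence.
\end{proof}

\begin{corollary}
Consider a stationary, finite-valued field on a finite network, with $t\in\Z$.
Its complete local states take finitely many values if and only if its global
causal state does.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:global}. For the other, let $\Delta$ be the
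diameter. Every member of $\I_{\pt{v}{t}}$ contains $C(\pt{v}{t-2})$, and hence
$P_{t-2-\Delta}$. By Lemma~\ref{lem:basic}(b), $\Sigma(\pt{v}{t})$ is a function
of one global state and finitely many symbols.
\end{proof}

\subsection{Markov Properties}

For a general field, the Markov property cannot be obtained by generating the
states forwards in time, since the distribution of $X(p)$ given the past may
depend on arbitrarily distant nodes. The proof below generates them in a
different order. It begins with the state of one very large cone, and passes
down through the network, drawing the state of each smaller region \emph{before}
the observations which that state summarizes. In this order every step is local.

\begin{theorem}[Markov Field Property]\label{thm:markov}
For every network and every random field, $\Sigma$ is a Markov field. If
$t\in\N$, then moreover $\Sigma_I\indep\Sigma_J\mid\Sigma_M$ for all disjoint
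regions $I,J,M$, finite or not, such that every path of adjacent points from $I$
to $J$ meets $M$.
\end{theorem}

\begin{proof}
Fix a point $z$. If $t\in\Z$, also fix an earlier time $t_0$, let $Q$ be the part
of $C(z)$ at or after $t_0$, and call its points at time $t_0$ the \emph{base}.
If $t\in\N$, let $Q=C(z)$, with empty base. In both cases $Q$ is finite.

\emph{Step 1: a list of variables.} While building the list we maintain a region
$E$ of disclosed points, initially empty. For $p\in Q$ write
\[
\Sigma^E(p)=(T_A : A\in\F_p,\ A\subseteq E).
\]
To \emph{refresh} is to append $\Sigma^E(p)$ to the list for every $p\in Q$, in
order of increasing time. The list begins with a refresh, followed by
$T_{C(z)}$. The rest is produced by calling $\mathrm{Visit}(z,\emptyset,C(z))$,
where the procedure is as follows, in the notation of Equation~\ref{eq:chain}.
\begin{quote}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
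$\mathrm{Visit}(p,D,B)$:\\
\> if $p$ is not in the base, then for $j=1,\ldots,n$:\\
\>\> append $T_{B_j}$\\
\>\> $\mathrm{Visit}(q_j,D_j,B_j)$\\
\> append $X_{B\setminus E}$\\
\> replace $E$ by $E\cup B$, and refresh
\end{tabbing}
\end{quote}
The procedure terminates, since each nested call is one time-step earlier. By
induction, a call begins with $E\cap B=D$, and adds exactly $B\setminus D$ to
$E$. Indeed, its $j$th sub-call begins with $E\cap B=K_{j-1}$, so that
$E\cap B_j=D_j$, and ends with $E\cap B=K_j$.

Call the entries $X_{B\setminus E}$ \emph{observations}. If $p$ is not in the
base, the observation is $X(p)$ or is empty. If $p$ is in the base, it is a
configuration on points at or before $t_0$.

Give every entry a location in $Q$. The entries $\Sigma^E(p)$, and the
observations appended by calls at $p$, sit at $p$. The entry $T_{B_j}$ sits at
$q_j$, and $T_{C(z)}$ sits at $z$. At the end $E=C(z)$. Together with
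Lemma~\ref{lem:closed}(a), this shows that the entries at $p$ which are not
observations determine, and are determined by, $\Sigma(p)$.

\emph{Step 2: local inputs.} We assign inputs as in Proposition~\ref{prop:dag}.
If $p$ is not in the base, then by Theorem~\ref{thm:recursion} the entry
$\Sigma^E(p)$ is a function of the entries $\Sigma^E(q_j)$ from the same refresh,
and of the observation $X(p)$ if $p\in E$. These are its inputs. If $p$ is in the
base, $\Sigma^E(p)$ is a function of the earlier observations sitting in the
base, and we take all of those as inputs.

The first entry $T_{C(z)}$ is preceded only by constants, and needs no inputs.
Every remaining entry $Z$ is either the state $T_{B_j}$ or the observation
appended by some call $\mathrm{Visit}(p,D,B)$. Put $K=E\cap B$ at that moment.
Thus $K$ is $K_{j-1}$ or $K_n$ respectively, or is $D$ if $p$ is in the base.

Consider the entries before $Z$. Observations and refreshed entries are functions
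of $X_E$. So are the states appended for calls which have finished, since their
regions lie in $E$. Each other entry is the state $T_{B'}$ of a call still in
progress, so $B'\supseteq B$. By Lemma~\ref{lem:basic}(b), it is a function of
$T_B$ and $X_{B^c}$. Since $E\subseteq K\cup B^c$, \emph{all earlier entries are
functions of} $(X_K,X_{B^c},T_B)$.

By Lemma~\ref{lem:layer}, the distribution of $X_{B\setminus K}$ given
$(X_K,X_{B^c},T_B)$ depends only on $(T_K,T_B)$. If $Z$ is an observation, it
equals $X_{B\setminus K}$. If $Z=T_{B_j}$, then by Lemma~\ref{lem:basic}(b) it is
a function of $X_{B\setminus K}$ and $T_{D_j}$, and $T_{D_j}$ is a function of
$X_K$. So the distribution of $Z$ given $(X_K,X_{B^c},T_B)$ depends only on $T_K$,
$T_B$ and, in the second case, $T_{D_j}$.

As inputs of $Z$, take the entry $T_B$ appended for the present call, the latest
$\Sigma^E(p)$, and, if $p$ is not in the base, the latest entries
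$\Sigma^E(q_1),\ldots,\Sigma^E(q_n)$. These contain $T_D$, the states $T_{B_i}$
and $T_{D_i}$ of the finished sub-calls, and $T_{D_j}$ when it is needed. They
determine $T_K$, by Equation~\ref{eq:chainstate}. Hence $Z$ is independent of all
earlier entries given its inputs.

\emph{Step 3: separation.} Each entry and its inputs sit within one family, or
else within the base. Moreover, in the graph of Proposition~\ref{prop:dag}, an
observation at a point $p$ outside the base is joined only to entries which sit
in the family of $p$ and are not observations.

Let $I,J,M$ be disjoint subsets of $Q$, with $M$ disjoint from the base. Suppose
every path in $Q$ from $I$ to $J$ meets $M$, even when all base points are
declared adjacent to one another. Let $I',J',M'$ be the sets of entries, other
than observations, which sit in $I,J,M$. Suppose a path of entries led from $I'$
to $J'$ and avoided $M'$. Delete from it the observations outside the base. The
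two neighbors of a deleted entry sit in a common family, so consecutive entries
still sit at equal or adjacent points. Their locations would then give a path
from $I$ to $J$ avoiding $M$, which is impossible. By
Proposition~\ref{prop:dag} and the last sentence of Step 1,
\begin{equation}
\Sigma_I\indep\Sigma_J\mid\Sigma_M. \label{eq:sep}
\end{equation}

\emph{Step 4: exhausting space-time.} Let $\Lambda$ be finite. Choose $Q$ to
contain $\Lambda\cup\partial\Lambda$, with its base, if any, earlier than all
those points. Equation~\ref{eq:sep} applies to $I=\Lambda$, $M=\partial\Lambda$
and $J=Q\setminus(\Lambda\cup\partial\Lambda)$. Every finite region lies in such
a $Q$, so $\Sigma$ is a Markov field.

For the last assertion, take finite $I_0\subseteq I$ and $J_0\subseteq J$. There
is no base, so Equation~\ref{eq:sep} gives
$\Sigma_{I_0}\indep\Sigma_{J_0}\mid\Sigma_{M\cap Q}$ for every $Q$ containing
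them. Let $Q$ increase to all of space-time, and use martingale convergence.
\end{proof}

For discrete fields the proof also supplies an effective potential.

\begin{corollary}[Gibbs Form]
Let the field be finite-valued, with $t\in\N$. For each $z$ there are
non-negative functions $\phi_p$, which may depend on $z$, such that
\[
\Prob(\Sigma_{C(z)}=\sigma)=\prod_{p\in C(z)}\phi_p(\sigma_p,\sigma_{\pa(p)}).
\]
\end{corollary}

\begin{proof}
The probability of any value of the list is the product of the conditional
probabilities of its entries given their inputs. Each factor involves one family.
Express every entry at $p$, other than an observation, as a function of
$\Sigma(p)$. The value $X(p)$ occurs only in factors belonging to the family of
$p$, so it can be summed out of their product.
\end{proof}

Call the field \emph{locally causal} if, given $X_{P_{t-1}}$, the values at time
$t$ are independent, and the distribution of each $X(p)$ depends only on
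$X_{C(p)\setminus\{p\}}$. The memory may be infinite.

\begin{corollary}[One-Sided Markov Property]
If the field is locally causal, then, given all earlier states, the states
$\Sigma(p)$ at time $t$ are independent, and the distribution of each depends only
on $\Sigma_{\pa(p)}$.
\end{corollary}

\begin{proof}
The distribution of $X(p)$ given the past is a marginal of
$T_{C(p)\setminus\{p\}}$. This is a function of $\Sigma_{\pa(p)}$, by
Equation~\ref{eq:chainstate}. Apply Theorem~\ref{thm:recursion}.
\end{proof}

Some such hypothesis is needed for the one-sided property. If $t\in\N$ and
$X(\pt{v}{1})=X(\pt{v}{0})$, then every sufficient local statistic at time 0 is
equivalent to $X(\pt{v}{0})$, and these values can have any joint distribution.

\subsection{The Role of the Network}

The theorems above hold on all networks, but the bounds of
Proposition~\ref{prop:size} do not. On a ring, where a light-cone wraps around
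and meets itself, no choice of regions could achieve such a bound.

\begin{proposition}
Take the ring of $2m$ nodes, with $c=1$. Suppose each point $p$ is assigned a
finite collection $\mathcal{G}_p$ of subsets of $C(p)$, including $C(p)$. Suppose
that, for every binary field, the states $(T_A:A\in\mathcal{G}_p)$ are a function
of $X(p)$ and the corresponding states at the parents of $p$. Then at each time
$t\geq m-1$, some point has $|\mathcal{G}_p|\geq m$.
\end{proposition}

\begin{proof}
Let $W$ consist of all points at times $t-m+1,\ldots,t$. Take independent fair
bits, except that one bit at time $t+m$ is the sum modulo 2 of the bits in $W$.
For a region $A$ lying before time $t+m$, the state $T_A$ is equivalent to the
sum of the bits in $A\cap W$.

Let $q=\pt{v}{t+j}$, with $0\leq j<m$. By the assumed recursion, $T_{C(q)}$ is a
function of the states at time $t$ and the bits at times $t+1,\ldots,t+j$. A
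linear form in independent fair bits which is a function of other linear forms
lies in their span. Hence, over the field of two elements, the indicator of
$C(q)\cap W$ is in the span of the indicators of the sets $A\cap W$, for the
regions $A$ assigned at time $t$.

Arrange the indicators of the $C(q)\cap W$ as the rows of a square matrix of
order $2m^2$. The entry in column $\pt{w}{t-k}$ vanishes exactly when
$\rho(v,w)>j+k$. If $\bar v$ is the antipode of $v$, this says
\[
\rho(\bar v,w)\leq(m-1-j)-k.
\]
Index rows by $(\bar v,m-1-j)$ and columns by $(w,k)$. The all-ones matrix minus
our matrix is then triangular with unit diagonal. So our matrix has rank at least
$2m^2-1$, and at least that many regions are shared among the $2m$ nodes.
\end{proof}

\section{The Original States of Cellular Automata}
\label{sec:original}

A \emph{probabilistic cellular automaton} is a finite-valued, locally causal
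field in which $X(\pt{v}{t})$ is drawn from a distribution
$\theta_v(\cdot\mid X_{\pa(\pt{v}{t})})$ depending only on its parents. The tables
$\theta_v$ make up the \emph{rule}. Such a field is itself Markov, so this is a
favorable setting for the conjecture.

\subsection{A Counterexample}

\begin{theorem}\label{thm:counter}
There is a nearest-neighbor probabilistic cellular automaton on $\Z$, stationary
in space and time, and with finitely many original local causal states, which has
the following property. For a region $\Lambda$ of two neighboring, simultaneous
points, no finite $M\subseteq\Lambda^c$ makes $S_\Lambda$ independent of
$S_{\Lambda^c}$ given $S_M$. The same is true if all points later than $\Lambda$
are ignored.
\end{theorem}

\begin{proof}
Take $c=1$. Each point carries six bits $X^0,\ldots,X^5$. At each point draw two
new fair bits $\eta$ and $\xi$, and set, modulo 2,
\begin{align*}
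X^0(\pt{v}{t})&=\eta, &
X^3(\pt{v}{t})&=\xi\,X^2(\pt{v}{t-1}),\\
X^1(\pt{v}{t})&=X^0(\pt{v}{t-1}), &
X^4(\pt{v}{t})&=X^3(\pt{v}{t-1})+X^3(\pt{v+1}{t-1}),\\
X^2(\pt{v}{t})&=X^1(\pt{v}{t-1}), &
X^5(\pt{v}{t})&=X^4(\pt{v}{t-1}).
\end{align*}
The bits $X^k(\pt{v}{g+k})$, for all $v$ and $k$, form \emph{generation} $g$.
Generations are independent. Hence $S(p)$ is equivalent to the collection of
states $S^g(p)$ computed for each generation separately.

In generation 0, node $v$ shows a marker $m_v$ at times $0,1,2$. It shows
$a_v=m_v\xi_v$ at time 3, and $y_v=a_v+a_{v+1}$ at times 4 and 5. The state
$S^0(\pt{v}{t})$ is as follows.
\begin{itemize}
\item For $t<0$ and $t\geq5$ it is constant.
\item For $t=0,1,2$ it is a function of $m_{v-2},\ldots,m_{v+2}$. For $t=0$ it
determines $m_v$.
\item For $t=3$, the past cone contains $m_{v-3},\ldots,m_{v+3}$ and $a_v$, and
the future cone contains $y_{v-2},\ldots,y_{v+2}$. If all those markers equal 1,
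the five future bits are uniformly distributed, whatever the value of $a_v$.
\item For $t=4$, the past cone determines just $m_{v-4},\ldots,m_{v+4}$ and
$a_{v-1},a_v,a_{v+1}$. The future cone contains $y_{v-1},y_v,y_{v+1}$. The state
always determines $y_{v-1}$ and $y_v$. If $m_{v+2}=1$, then $y_{v+1}$ is
conditionally fair, and the state depends on $(y_{v-1},y_v)$ alone.
\end{itemize}
In particular, $S(p)$ takes finitely many values.

Let $\Lambda=\{\pt{0}{4},\pt{1}{4}\}$, so that $S_\Lambda$ determines $y_0$. The
states outside $\Lambda$ at times 0 and 4 determine every $m_v$, and every $y_v$
with $v\neq0$. Almost surely $m_i=m_j=0$ for some $i\leq0<j$, and then
\[
y_i+y_{i+1}+\cdots+y_{j-1}=a_i+a_j=0.
\]
So the states outside $\Lambda$ also determine $y_0$. Conditional independence
given $S_M$ would therefore make $y_0$ a function of $S_M$.

Suppose the nodes occurring in $M$ lie in $[-N,N]$. Condition on the event, of
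positive probability, that $m_v=1$ whenever $|v|\leq N+4$. By the list above,
$S_M$ is then a function of the other generations and of the $y_v$ with
$-N-1\leq v\leq N$ and $v\neq0$. Under this conditioning $y_0$ is a fair bit
independent of all of them. Hence it is not a function of $S_M$.
\end{proof}

\subsection{Almost Every Automaton}

The counterexample depends on an exact cancellation, which hides $a_v$ from its
own future cone. Such cancellations are exceptional.

Fix an alphabet $\mathcal{A}$ of at least two symbols. ``Almost every rule''
refers to the product of the uniform measures on the tables $\theta_v$. On a
lattice or a periodic lattice it may instead refer to the uniform measure on a
single table shared by all nodes. The \emph{surface} $\Gamma(p)$ of a cone is the
set of points in $C(p)$ which have a child outside $C(p)$. It contains $p$.

\begin{theorem}\label{thm:generic}
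Suppose either that $t\in\N$ and the initial values are independent, with fixed
distributions, or that the network is finite and $t\in\Z$. For almost every rule,
and every $p$, the variables $S(p)$, $T_{C(p)}$ and $X_{\Gamma(p)}$ determine one
another. For such rules $S$ is a Markov field, and has the one-sided Markov
property.
\end{theorem}

\begin{proof}
In both cases $\Gamma(p)$ is finite, and the complement of $C(p)$ has an earliest
time. The values on that complement are generated, in order of time, from
$X_{\Gamma(p)}$ and from randomness independent of $X_{C(p)}$. Hence
$X_{\Gamma(p)}$ determines $T_{C(p)}$, which determines $S(p)$. Furthermore, for
$q\notin C(p)$, the probability that $X(q)=i$, given the surface configuration
$x$, is a polynomial $f_{q,i,x}(\theta)$ in finitely many entries of the rule.

Let $x\neq x'$ be surface configurations, differing at the point $b$, and put
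$i=x_b$. The point $b$ has a child outside $C(p)$, and all descendants of that
child are outside $C(p)$ too. By connectedness, one of them, $q$, lies in the
future cone of $p$. I claim that $f_{q,i,x}-f_{q,i,x'}$ does not vanish on the
whole set of rules.

Consider the rules in which node $w$ copies its parent at node $u$ with a small
probability $\beta_{uw}$, and otherwise draws a uniform symbol. For a shared
table, let $\beta_{uw}$ depend only on $w-u$. Tracing the value $X(q)$ backwards
gives
\[
f_{q,i,x}-f_{q,i,x'}=\sum_{a\in\Gamma(p)}
\big(\mathbf{1}[x_a=i]-\mathbf{1}[x'_a=i]\big)\,G_a(\beta).
\]
Here $G_a$ is the sum of the products of the $\beta$'s along the parent-to-child
paths from $a$ to $q$ which leave $C(p)$ at their first step.

A monomial of $G_a$ determines $a$. Its degree gives the time of $a$. The numbers
of steps into and out of each node give the starting node, since the final node
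is known. For a shared table, the total displacement does the same. So distinct
$G_a$ have no monomial in common. Since $G_b\neq0$ and its coefficient is 1, the
claim follows.

The zero set of such a polynomial has measure zero, and there are countably many
triples $(p,x,x')$. Thus, for almost every rule, $S(p)$ determines
$X_{\Gamma(p)}$ for all $p$.

Finally, a point of $\Gamma(p)\setminus\{p\}$ lies in the cone of some parent of
$p$, and has a child outside that cone. So $S(p)$ is a function of $S_{\pa(p)}$
and $X(p)$. Also $S_{\pa(p)}$ determines $X_{\pa(p)}$, and with it the
distribution of $X(p)$. Given the earlier states, the states at one time are
therefore independent, each depending only on its parents. This gives the
one-sided property. Now take $Q$ as in the proof of Theorem~\ref{thm:markov}, and
list its states in order of time. A state outside the base has its parents as
inputs, and a state in the base has all earlier entries.
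Proposition~\ref{prop:dag}, and Step 4 of that proof, show that $S$ is a Markov
field.
\end{proof}

For discrete states, Shalizi's local statistical complexity is the entropy
$H[S(p)]$.

\begin{corollary}[Area Law]
On $\Z^d$, with independent, identically distributed, non-constant initial values,
almost every shared rule has $H[S(\pt{v}{t})]=\Theta(t^d)$ as $t\to\infty$. The
same holds for $H[\Sigma(\pt{v}{t})]$.
\end{corollary}

\begin{proof}
The surface has $\Theta((k+1)^{d-1})$ points at depth $k$, and so $\Theta(t^d)$
in all. Almost every rule is strictly positive. The entropy of each value, given
all other values at the same or earlier times, is then at least some $\delta>0$.
The chain rule gives $H[S(p)]\geq\delta|\Gamma(p)|$. For the upper bound,
$\Sigma(\pt{v}{t})$ determines $S(\pt{v}{t})$. By Lemma~\ref{lem:basic}(b) and the
theorem, it is a function of the values on $\Gamma(\pt{v}{t-2})$ and on
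$C(\pt{v}{t})\setminus C(\pt{v}{t-2})$, which number $O(t^d)$.
\end{proof}

\citet{SSH} identify self-organization with a rise in this complexity. With
untruncated cones, almost every automaton meets that criterion without bound,
however weak its coupling. Their computations, which use cones of fixed depth,
are unaffected, but the corollary shows that the truncation is an essential part
of the measure.

\section{Conclusion}

The Markovian representation of a time series by its causal states extends to
every random field on every network. Two changes to the light-cone construction
make this possible. A past cone has to be summarized with respect to its whole
complement, and its overlaps with nearby cones have to be summarized as well. The
resulting states are updated locally, determine the global predictor, and form a
Markov field. The original states can fail to be Markov at every range, although
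for almost every automaton, in the settings of Theorem~\ref{thm:generic}, they
are Markov and consist of the surface of the cone. I have not determined whether
that last statement extends to stationary automata on infinite lattices, where
the surface is infinite.

\end{document}
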